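\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\cS}{\mathcal{S}}

\title{A short proof of Averboukh's theorem on finite state Markov games with one-side stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a zero-sum game on a finite state Markov chain over a finite time interval, in which both players control the rates and the minimizer also decides when to stop. The control sets are compact, the data are continuous, the stopping payoff is Lipschitz in time, and the Isaacs condition holds. Averboukh showed that this game has a value, which is the unique solution of a system of ODEs with unilateral constraints. We give a short proof of this result under the same assumptions. Skorokhod's reflection formula produces the solution as the fixed point of an explicit contraction. This replaces the splitting scheme, the uniform estimates and the compactness argument of the earlier proofs.

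\medskip\noindent\textbf{MSC Classification (2020):} 91A05, 91A25, 60G40, 60J27.
\end{abstract}

\section{Introduction}

Two opponents who observe a Markov chain may compete by steering its transitions, as in the games of Zachrisson~\cite{Zachrisson}, or by stopping it, as in the games of Dynkin~\cite{Dynkin}. Games that allow both actions were studied in~\cite{GhoshRao,PalSaha}. This note deals with the finite horizon model of Averboukh~\cite{Averboukh}, where the right to stop belongs to one side.

The chain $X$ moves in $\cS=\{1,\ldots,d\}$ during the time interval $[0,T]$. When the first player applies $u\in U$ and the second applies $v\in V$, it jumps from $i$ to $j\neq i$ at the rate $Q_{i,j}(t,u,v)\geq 0$. As usual, $Q_{i,i}\triangleq-\sum_{j\neq i}Q_{i,j}$. The first player ends a game begun at $t_0$ at a stopping time $\tau$ and pays the second player
\[
g(\tau,X(\tau))+\int_{t_0}^{\tau}h(t,X(t),u(t),v(t))\,dt.
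\]
Dynamic programming leads to a system of ODEs whose solution $\varphi$ must stay below $g$. It is called the Zachrisson equation with unilateral constraints. For compact control sets, continuous data and Lipschitz $g$, and under the Isaacs condition, the main result of~\cite{Averboukh} says that this system has exactly one solution and that this solution is the value of the game.

Most of the work in~\cite{Averboukh} goes into constructing the solution. The unconstrained system is solved on short intervals and truncated by $g$ on each of them. Five lemmas then show that the approximations are uniformly bounded and uniformly Lipschitz and that they obey two differential inequalities, one of them up to an error. Finally, a subsequence is extracted by the Arzel\`a--Ascoli theorem and both inequalities are passed to the limit. The only other proof we know is the recent one of Guo and Zheng~\cite[Lemmas 3.3--3.6, Theorem 4.1]{GuoZheng}. It uses the same scheme, and it covers countable state spaces and unbounded rates, which we do not treat. Related reflected backward equations driven by a Markov chain are solved in~\cite{RYE} by penalization, again with uniform estimates and a limit passage.

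We avoid this construction altogether. Once the argument of the Hamiltonian $H$ is frozen, the system splits into $d$ deterministic scalar problems, and each is solved by a running minimum. So it is enough to solve
\begin{equation}\label{eq:fixed}
\varphi(t,i)=\min_{s\in[t,T]}\Bigl[g(s,i)+\int_t^sH_i(r,\varphi(r))\,dr\Bigr].
\end{equation}
Taking a minimum does not increase uniform distances. Hence the estimate that proves the Picard--Lindel\"of theorem applies to~\eqref{eq:fixed} unchanged.

The tools are classical, and our contribution is to notice that they suffice here. The running minimum is Skorokhod's reflection formula~\cite{Skorokhod} in reversed time. Combining that formula with Picard iteration is a standard way to solve reflected equations; see \cite[Section 2]{BKR} and \cite[Section 2]{EvansStroock}, and \cite{ElKaroui,QianXu} for backward stochastic equations. The weighted norm we use is due to Bielecki~\cite{Bielecki}. As in~\cite{Averboukh}, a martingale verification argument identifies every solution with the value and so gives uniqueness. We reduce this argument to one identity and apply it to piecewise constant strategies, in the spirit of~\cite{KS}. Such strategies need no measurable selection theorem, and the resulting stopping rule is c\`adl\`ag, as the definition of the game requires (see Remark~\ref{rem:exact}).

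Section~\ref{sect:prelim} describes the game and Section~\ref{sect:main} states the results. The verification theorem is proved in Section~\ref{sect:verification}, and the existence and uniqueness theorem in Section~\ref{sect:existence}.

\section{Preliminaries}\label{sect:prelim}

We keep the model of~\cite{Averboukh}. For $\phi:[0,T]\times\cS\to\mathbb{R}$, write $\phi(t)$ for the vector $(\phi(t,i))_{i\in\cS}$. The class $\mathcal{AC}$ consists of those $\phi$ whose components $\phi(\cdot,i)$ are absolutely continuous. The time derivative is denoted by $\dot\phi$ and is set to zero on the null set where it does not exist.

Fix $t_0\in[0,T]$. Let $X$ be the coordinate process on the space $D([t_0,T],\cS)$ of c\`adl\`ag paths, and let $\mathbb{F}_{t_0}$ be its natural filtration. The $\mathbb{F}_{t_0}$-stopping times with values in $[t_0,T]$ form the set $\mathcal{T}_{t_0}$.

\begin{definition}
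The \emph{strategies with memory} of the two players are the $\mathbb{F}_{t_0}$-progressively measurable processes with values in $U$ and in $V$. They form the sets $\mathcal{U}_{t_0}$ and $\mathcal{V}_{t_0}$. The \emph{feedback strategies} are the Borel maps from $[0,T]\times\cS$ to $U$ and to $V$. They form the sets $\mathcal{U}_{\mathrm{fb}}$ and $\mathcal{V}_{\mathrm{fb}}$.
\end{definition}

We identify a feedback strategy $u$ with the strategy with memory $u(t,X(t))$, and likewise for $v$.

\begin{definition}
The set $\mathcal{T}_{\mathrm{fb}}$ of \emph{stopping rules} consists of the maps $\vartheta:[0,T]\times\cS\to\{0,1\}$ that are c\`adl\`ag in time. A rule $\vartheta$ ends the game at
\[
\bar\tau_{t_0}[\vartheta]\triangleq\min\{t\in[t_0,T]:\vartheta(t,X(t))=1\},\qquad \min\varnothing\triangleq T.
\]
\end{definition}

The process $\vartheta(t,X(t))$ is right-continuous and takes two values. Hence the minimum is attained if the set is nonempty. Moreover, for $t<T$, the event $\{\bar\tau_{t_0}[\vartheta]\leq t\}$ is the union of the events $\{\vartheta(s,X(s))=1\}$ over $s=t$ and rational $s\in[t_0,t]$. Thus $\bar\tau_{t_0}[\vartheta]\in\mathcal{T}_{t_0}$.

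\begin{definition}
Let $\alpha\in\mathcal{U}_{t_0}$, $\beta\in\mathcal{V}_{t_0}$ and $i_0\in\cS$. A probability $\mathbb{P}^{\alpha,\beta}_{t_0,i_0}$ on $D([t_0,T],\cS)$ is \emph{generated} by these data if, under it, $X(t_0)=i_0$ almost surely and
\[
M^\phi(t)\triangleq\phi(t,X(t))-\int_{t_0}^t\Bigl[\dot\phi(r,X(r))+\sum_{j\in\cS}Q_{X(r),j}(r,\alpha(r),\beta(r))\phi(r,j)\Bigr]dr
\]
is an $\mathbb{F}_{t_0}$-martingale for each $\phi\in\mathcal{AC}$.
\end{definition}

With $\mathbb{E}^{\alpha,\beta}_{t_0,i_0}$ the corresponding expectation, the payoff for $\tau\in\mathcal{T}_{t_0}$ is
\[
J_{t_0,i_0}(\alpha,\tau,\beta)\triangleq\mathbb{E}^{\alpha,\beta}_{t_0,i_0}\Bigl[g(\tau,X(\tau))+\int_{t_0}^{\tau}h(t,X(t),\alpha(t),\beta(t))\,dt\Bigr].
\]
Infima and suprema over strategies with memory are understood to run over those that generate a probability, and over all probabilities so generated. Our estimates hold for each such probability.

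As in~\cite{Averboukh}, we rely on two standard facts from probability theory.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P:chain} If $Q$ is bounded and measurable, every pair of feedback strategies $u,v$ generates a probability. It is the law of the Markov chain with rates $Q_{i,j}(t,u(t,i),v(t,i))$ started from $i_0$ at time $t_0$ (see, e.g.,~\cite{Jacod}).
\item\label{P:sampling} If $M$ is a bounded right-continuous martingale on $[t_0,T]$ and $\tau\in\mathcal{T}_{t_0}$, then $\mathbb{E}M(\tau)=\mathbb{E}M(t_0)$. This is the optional sampling theorem~\cite{Kallenberg}.
\end{enumerate}

\section{Main result}\label{sect:main}

For $w\in\mathbb{R}^d$, put
\[
F_i(t,w,u,v)\triangleq h(t,i,u,v)+\sum_{j\in\cS}Q_{i,j}(t,u,v)w_j.
\]
The following assumptions, taken from~\cite{Averboukh}, are in force from now on.\footnote{In (H4) and formula (4) of~\cite{Averboukh}, $h$ is printed under the sum over $j$. The strategies and proofs there count $h$ once, and so do we.}
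\begin{enumerate}[label=(H\arabic*)]
\item\label{H:compact} $U$ and $V$ are nonempty compact spaces.
\item\label{H:cont} $Q$, $g$ and $h$ are continuous.
\item\label{H:lip} Each $g(\cdot,i)$ is Lipschitz.
\item\label{H:isaacs} For all $t\in[0,T]$, $i\in\cS$ and $w\in\mathbb{R}^d$, the Isaacs condition holds:
\[
H_i(t,w)\triangleq\min_{u\in U}\max_{v\in V}F_i(t,w,u,v)=\max_{v\in V}\min_{u\in U}F_i(t,w,u,v).
\]
\end{enumerate}
By~\ref{H:compact} and~\ref{H:cont}, each $H_i$ is continuous, and all the sums $\sum_j|Q_{i,j}(t,u,v)|$ are bounded by a constant $L>0$. Minima and maxima do not increase uniform distances, so
\begin{equation}\label{eq:H_lip}
|H_i(t,w)-H_i(t,w')|\leq L\max_{j\in\cS}|w_j-w'_j|.
\end{equation}

In the upper and lower values, one player commits to a feedback policy and the other may reply with memory:
\begin{align*}
\Val^+(t_0,i_0)&\triangleq\inf_{u\in\mathcal{U}_{\mathrm{fb}},\ \vartheta\in\mathcal{T}_{\mathrm{fb}}}\ \sup_{\beta\in\mathcal{V}_{t_0}}J_{t_0,i_0}(u,\bar\tau_{t_0}[\vartheta],\beta),\\
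\Val^-(t_0,i_0)&\triangleq\sup_{v\in\mathcal{V}_{\mathrm{fb}}}\ \inf_{\alpha\in\mathcal{U}_{t_0},\ \tau\in\mathcal{T}_{t_0}}J_{t_0,i_0}(\alpha,\tau,v).
\end{align*}
For any feedback $u$, $\vartheta$ and $v$, the number $J_{t_0,i_0}(u,\bar\tau_{t_0}[\vartheta],v)$ is defined by~\ref{P:chain}. It is at most the inner supremum in the first line and at least the inner infimum in the second. Therefore
\begin{equation}\label{eq:order}
\Val^-\leq\Val^+.
\end{equation}

\begin{definition}
A \emph{solution of the Zachrisson equation with unilateral constraints} is a function $\varphi\in\mathcal{AC}$ such that, for all $i\in\cS$ and $t\in[0,T]$,
\begin{enumerate}[label=(Z\arabic*)]
\item\label{Z1} $\varphi(T,i)=g(T,i)$;
\item\label{Z2} $\varphi(t,i)\leq g(t,i)$;
\item\label{Z3} $\dot\varphi(t,i)+H_i(t,\varphi(t))\leq 0$ whenever $\varphi(\cdot,i)$ is differentiable at $t$ and $\varphi(t,i)<g(t,i)$;
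\item\label{Z4} $\dot\varphi(t,i)+H_i(t,\varphi(t))\geq 0$ whenever $\varphi(\cdot,i)$ is differentiable at $t$.
\end{enumerate}
\end{definition}

The next three statements are Theorems 3.2 and 3.3 and Corollary 3.4 of~\cite{Averboukh}.

\begin{theorem}\label{th:verification}
Under \ref{H:compact}--\ref{H:isaacs}, any solution $\varphi$ of the Zachrisson equation with unilateral constraints satisfies $\Val^+=\Val^-=\varphi$ on $[0,T]\times\cS$.
\end{theorem}

\begin{theorem}\label{th:existence}
Under \ref{H:compact}--\ref{H:isaacs}, the Zachrisson equation with unilateral constraints has exactly one solution.
\end{theorem}

Applying the first theorem to the solution given by the second, we get the following.

\begin{corollary}
Under \ref{H:compact}--\ref{H:isaacs}, the game has a value at every initial time and state.
\end{corollary}

\section{Suboptimal strategies}\label{sect:verification}

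Let $\varphi$ be a solution of the Zachrisson equation with unilateral constraints. Put
\begin{gather*}
a(t,i)\triangleq g(t,i)-\varphi(t,i),\qquad b(t,i)\triangleq\dot\varphi(t,i)+H_i(t,\varphi(t)),\\
c(t,i,u,v)\triangleq F_i(t,\varphi(t),u,v)-H_i(t,\varphi(t)).
\end{gather*}
The martingale $M^\varphi$ is right-continuous. It is bounded, since $\varphi$ and $Q$ are bounded and $\sum_i|\dot\varphi(\cdot,i)|$ is integrable. So~\ref{P:sampling} gives $\mathbb{E}^{\alpha,\beta}_{t_0,i_0}M^\varphi(\tau)=\varphi(t_0,i_0)$. Subtracting this from the payoff, we obtain
\begin{multline}\label{eq:identity}
J_{t_0,i_0}(\alpha,\tau,\beta)-\varphi(t_0,i_0)\\
=\mathbb{E}^{\alpha,\beta}_{t_0,i_0}\Bigl[a(\tau,X(\tau))+\int_{t_0}^{\tau}b(t,X(t))\,dt+\int_{t_0}^{\tau}c(t,X(t),\alpha(t),\beta(t))\,dt\Bigr].
\end{multline}

Fix $\varepsilon>0$. The functions $a$ and $c$ are continuous on compact sets. Hence there is a finite grid in $[0,T]$, containing $0$ and $T$, such that for all $t,i,u,v$
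\begin{equation}\label{eq:grid}
|a(t,i)-a([t],i)|\leq\varepsilon,\qquad |c(t,i,u,v)-c([t],i,u,v)|\leq\varepsilon,
\end{equation}
where $[t]$ is the largest grid point not exceeding $t$. Making one choice for each grid point and each state, define
\begin{gather*}
\hat u(t,i)\in\operatorname*{Argmin}_{u\in U}\max_{v\in V}c([t],i,u,v),\qquad
\hat v(t,i)\in\operatorname*{Argmax}_{v\in V}\min_{u\in U}c([t],i,u,v),\\
\hat\vartheta(t,i)\triangleq\mathbf{1}\{a([t],i)\leq\varepsilon\}.
\end{gather*}
These are right-continuous step functions of $t$, so $\hat u\in\mathcal{U}_{\mathrm{fb}}$, $\hat v\in\mathcal{V}_{\mathrm{fb}}$ and $\hat\vartheta\in\mathcal{T}_{\mathrm{fb}}$. By~\ref{H:isaacs}, $\min_u\max_vc=\max_v\min_uc=0$. Together with~\eqref{eq:grid}, this gives, for all $t,i,u,v$,
\begin{equation}\label{eq:saddle}
c(t,i,\hat u(t,i),v)\leq\varepsilon,\qquad c(t,i,u,\hat v(t,i))\geq-\varepsilon.
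\end{equation}

\begin{proposition}\label{prop:suboptimal}
For all $t_0\in[0,T]$, $i_0\in\cS$, $\alpha\in\mathcal{U}_{t_0}$, $\beta\in\mathcal{V}_{t_0}$ and $\tau\in\mathcal{T}_{t_0}$, and under any generated probabilities,
\[
J_{t_0,i_0}(\hat u,\bar\tau_{t_0}[\hat\vartheta],\beta)\leq\varphi(t_0,i_0)+(2+T)\varepsilon,\qquad
J_{t_0,i_0}(\alpha,\tau,\hat v)\geq\varphi(t_0,i_0)-T\varepsilon.
\]
\end{proposition}

\begin{proof}
We estimate the three terms on the right of~\eqref{eq:identity}.

Suppose that the first player uses $\hat u$ and $\hat\vartheta$. By~\ref{Z1}, $\hat\vartheta(T,\cdot)=1$, so the game ends at a point where $\hat\vartheta=1$. There $a\leq2\varepsilon$ by~\eqref{eq:grid}. At all earlier times $\hat\vartheta=0$, so $a>0$ by~\eqref{eq:grid}, and the second term is nonpositive by~\ref{Z3}. The third term is at most $T\varepsilon$ by~\eqref{eq:saddle}.

Suppose that the second player uses $\hat v$. The first two terms are nonnegative by~\ref{Z2} and~\ref{Z4}, and the third is at least $-T\varepsilon$ by~\eqref{eq:saddle}.
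\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:verification}]
Since $\varepsilon>0$ is arbitrary, Proposition~\ref{prop:suboptimal} gives $\Val^+\leq\varphi\leq\Val^-$. By~\eqref{eq:order}, the three functions coincide.
\end{proof}

\begin{remark}\label{rem:exact}
This remark is not used in the proofs of the theorems. The strategies of~\cite{Averboukh} correspond to $\varepsilon=0$ and $[t]=t$. In that case $\hat\vartheta$ is the indicator of $\{a=0\}$, which need not be c\`adl\`ag. For instance, if $d=1$, $h=0$, $T=2$ and $g(t)=-|t-1|$, then $\varphi\equiv-1$ and $\{a=0\}=\{0,2\}$. This is why we take $\varepsilon>0$.

Nevertheless, $\hat\tau\triangleq\min\{t\geq t_0:a(t,X(t))=0\}$ belongs to $\mathcal{T}_{t_0}$. Indeed, let $N$ be the countable set of numbers of the form $\max\{s\leq q:a(s,i)=0\}$ with $q$ rational and $i\in\cS$. Each path is constant just to the right of each time, so $\{\hat\tau\leq t\}$ is the union of the events $\{a(s,X(s))=0\}$ over $s=t$ and $s\in N\cap[t_0,t]$. The proof of Proposition~\ref{prop:suboptimal} now applies with $\varepsilon=0$. Thus, for any Borel choice of $\hat u$ and $\hat v$ with $[t]=t$, the policies $(\hat u,\hat\tau)$ and $\hat v$ guarantee $\varphi(t_0,i_0)$ with no error, as in~\cite[Section 4]{Averboukh}.
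\end{remark}

\section{Solution of the Zachrisson equation with unilateral constraints}\label{sect:existence}

Let $\mathcal{C}$ be the space of continuous functions $\phi:[0,T]\times\cS\to\mathbb{R}$ with the norm
\[
\|\phi\|\triangleq\max_{t,i}e^{2Lt}|\phi(t,i)|.
\]
This norm is equivalent to the uniform one, so $\mathcal{C}$ is complete. For $\phi\in\mathcal{C}$, put
\[
(\Gamma\phi)(t,i)\triangleq\min_{s\in[t,T]}\Bigl[g(s,i)+\int_t^sH_i(r,\phi(r))\,dr\Bigr].
\]

\begin{lemma}\label{lm:frozen}
For every $\phi\in\mathcal{C}$, the function $\varphi=\Gamma\phi$ is Lipschitz in time and satisfies \ref{Z1}--\ref{Z4} with $H_i(t,\phi(t))$ in place of $H_i(t,\varphi(t))$.
\end{lemma}

\begin{proof}
The choice $s=t$ gives~\ref{Z2}. For $t=T$ it is the only choice, which gives~\ref{Z1}. Now fix $i$ and let
\[
A(t)\triangleq\int_0^tH_i(r,\phi(r))\,dr,\qquad y(t)\triangleq g(t,i)+A(t),\qquad m(t)\triangleq\min_{s\in[t,T]}y(s).
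\]
Then $\varphi(\cdot,i)=m-A$. The function $A$ is continuously differentiable, so $y$ is Lipschitz by~\ref{H:lip}. Since $m(t)=\min_{s\in[0,T]}y(\max\{s,t\})$, the function $m$ is Lipschitz with the same constant. Hence $\varphi(\cdot,i)$ is Lipschitz.

Let $\varphi(\cdot,i)$ be differentiable at $t$. Then so is $m$, and
\[
\dot\varphi(t,i)+H_i(t,\phi(t))=\dot m(t).
\]
As $m$ is nondecreasing, \ref{Z4} follows. If, in addition, $\varphi(t,i)<g(t,i)$, then $m(t)<y(t)$, so $m(t)=y(s)$ for some $s>t$. Thus $m$ is constant on $[t,s]$ and $\dot m(t)=0$. This proves~\ref{Z3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:existence}]
By Lemma~\ref{lm:frozen}, $\Gamma$ maps $\mathcal{C}$ into itself. For $\phi,\psi\in\mathcal{C}$, inequality~\eqref{eq:H_lip} gives
\begin{align*}
|(\Gamma\phi)(t,i)-(\Gamma\psi)(t,i)|&\leq\int_t^T|H_i(r,\phi(r))-H_i(r,\psi(r))|\,dr\\
&\leq\|\phi-\psi\|\int_t^TLe^{-2Lr}\,dr\leq\tfrac12e^{-2Lt}\|\phi-\psi\|.
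\end{align*}
Hence $\|\Gamma\phi-\Gamma\psi\|\leq\frac12\|\phi-\psi\|$, and Banach's fixed point theorem provides $\varphi\in\mathcal{C}$ with $\varphi=\Gamma\varphi$. Lemma~\ref{lm:frozen} with $\phi=\varphi$ shows that $\varphi$ lies in $\mathcal{AC}$ and satisfies \ref{Z1}--\ref{Z4}.

By Theorem~\ref{th:verification}, every solution equals $\Val^+$, so there is no other.
\end{proof}

\end{document}
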